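# The cost of dropping redundant constraints from singular generalized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of the EPSS method, Masoudi and Salkuyeh recall the open problem of explaining why Krylov subspace methods often converge faster for a singular saddle point system than for its nonsingular version. In this article we consider a problem with $m$ constraints and nullity $d$, and we bound the number of GMRES steps after $d$ redundant constraints are dropped. Steps are counted in exact arithmetic for the worst right-hand side. Suppose that the matrix and its pseudoinverse have bounded norms, and fix a tolerance of at most $1/8$. The singular system then needs $O(1)$ steps. We show that pivoted QR selects constraints whose removal leads to $O(d\log(em/d))$ steps. For $d\le m/\log^2m$, we construct sparse problems on which *every* selection needs this order. For $m/\log m\le d\le m/2$, we construct sparse complex problems of order at most $4m$ on which every selection needs a constant times $m/\log m$ steps. These results also hold with the HSS, PSS and SEPSS preconditioners with fixed scalar shifts. The upper bound is derived from a theorem that allows any conditioning and any EPSS preconditioner.

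## 1. Introduction

We are concerned with consistent linear systems

$$
\mathcal Au=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=b, \tag{1}
$$

where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part, $C\in\mathbb C^{m\times m}$ has a positive semidefinite Hermitian part, and $B\in\mathbb C^{m\times n}$. The matrix $\mathcal A$ has nullity $d\ge1$. Applications are surveyed in [4]. For an enclosed flow $d$ is usually one, while for an electric network it is the number of connected components.

One can apply GMRES [22] directly to (1). Alternatively, one can set $d$ components of $y$ to zero and drop the corresponding equations, as in pinning a pressure or grounding a node. Cao [8] observed that the first approach can converge considerably faster. Masoudi and Salkuyeh [17] record the explanation as an open problem. It motivates their analysis of the extended positive definite and skew-Hermitian splitting (EPSS) method [16] for singular systems.

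It is known that pinning can worsen the conditioning [6] and that isolated small eigenvalues delay conjugate gradients [1]. A large condition number, however, does not force GMRES to be slow. Moreover, there may be exponentially many ways to select the dropped constraints, and one good selection would suffice. We therefore ask what the *best* selection costs.

Dropping constraints is essentially a low-rank modification, and several upper bounds for such modifications are available. Farrell [11] bounded the number of steps to exact termination for diagonalizable matrices. Moret [18] and Carr, de Sturler and Embree [9] treated perturbations of the identity. Nevanlinna [19, 20] and Hyvönen and Nevanlinna [14] obtained bounds that are insensitive to low-rank changes by treating the resolvent as a meromorphic function. Blechta [5] proved stability of linear convergence when the numerical range excludes the origin, a condition that fails for (1) when $C=0$.

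In this article we prove the following results.

1. Suppose that GMRES, with any EPSS preconditioner or with none, reaches a tolerance $\tau\le(10k)^{-2}$ within $k$ steps for every consistent right-hand side of (1). After the constraints selected by pivoted QR are dropped, it needs
$$O\Big(dk\Big(\log 2k+\frac{\log(\kappa m/d)}{\log(1/\tau)}\Big)\Big)$$
steps. Here $\kappa$ is the norm bound in (2) below. No normality or spectral enclosure is assumed.
2. For fixed $\kappa$ and fixed tolerance, the bound becomes $O(d\log(em/d))$. If $\kappa$ is a sufficiently large constant and the tolerance is at most $1/8$, no selection rule improves this order for $d\le m/\log^2m$.
3. For $m/\log m\le d\le m/2$, every selection can turn a bounded iteration count into one that is within a factor $O(\log m)$ of the order of the matrix. Even for real symmetric $A$ and $C=0$, every selection can cost a constant times $\sqrt m$ steps.

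The lower bounds are proved without preconditioning and for three standard EPSS preconditioners with fixed scalar shifts.

We use the following notation. All norms are 2-norms, $M^\dagger$ is the pseudoinverse, and $\sigma(M)$ is the spectrum. As in [17], a matrix is called PD (PSD) if its Hermitian part is positive definite (semidefinite), and HPD means Hermitian positive definite. The set of polynomials $p$ of degree at most $k$ with $p(0)=1$ is $\Pi_k$. We write $s\lesssim t$ if $s$ is at most an absolute constant times $t$. Integrals over plane regions are taken with respect to area.

## 2. Convergence of GMRES for the reduced problem

We begin by recalling the EPSS preconditioner [16]. Let $\mathcal A=\mathcal P+\mathcal S$, where $\mathcal P$ is PSD and $\mathcal S$ is skew-Hermitian, and let $\Sigma=\operatorname{diag}(P_\alpha,P_\beta)$ be HPD. The preconditioner is
$$\mathfrak P=(\Sigma+\mathcal P)\Sigma^{-1}(\Sigma+\mathcal S).$$
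We also allow $\mathfrak P=I$. Let $\kappa\ge2$ satisfy

$$
\|\mathcal A\|,\ \|\mathcal A^\dagger\|,\ \|\mathcal P\|,\ \|\mathcal S\|,\ \|\Sigma\|,\ \|\Sigma^{-1}\|\le\kappa, \tag{2}
$$

where the last four conditions are omitted if there is no preconditioner.

A PSD matrix has the same null space as its conjugate transpose. Since $A$ is PD, the null vectors of $\mathcal A$ have the form $[0;y]$. Let the columns of $\widehat Z=[0;Z]$, with $Z\in\mathbb C^{m\times d}$, be an orthonormal basis of the null space.

For $J\subset\{1,\dots,m\}$ with $|J|=d$, let $Z_J$ consist of the rows of $Z$ indexed by $J$. A tilde denotes deletion of the rows and columns $n+j$, $j\in J$. The reduced matrix is $\widetilde{\mathcal A}$. Its preconditioner $\mathfrak P_J$ is formed from $\widetilde{\mathcal P},\widetilde{\mathcal S},\widetilde\Sigma$, or is $I$ in the unpreconditioned case. Put
$$T=\mathfrak P^{-1}\mathcal A,\qquad T_0=T|_{\operatorname{range}(T)},\qquad T_J=\mathfrak P_J^{-1}\widetilde{\mathcal A}.$$
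GMRES for the consistent singular system is GMRES for $T_0$.

**Definition 1.** The set $J$ is *admissible* if $\widetilde{\mathcal A}$ is nonsingular. For a nonsingular matrix $M$ and $0<\varepsilon<1$, the iteration count $\mathrm{IT}(M,\varepsilon)$ is the least $k$ such that $\min_{p\in\Pi_k}\|p(M)b\|\le\varepsilon\|b\|$ for all $b$.

We shall use four known results.

**Lemma 1.**

1. (Ball [3].) For unit vectors $y_0,\dots,y_k$ in a complex Hilbert space, there is a unit vector $b$ with $|y_i^*b|\ge(k+1)^{-1/2}$ for all $i$.
2. (Von Neumann's inequality.) If $M$ is PD and $f$ is holomorphic for $\Re z>0$, then $\|f(M)\|\le\sup_{\Re z>0}|f(z)|$.
3. (Hörmander [13, Theorem 4.4.2].) Let $\Psi$ be subharmonic on an open set $\Omega\subset\mathbb C$, and let $\int_\Omega|f|^2e^{-\Psi}<\infty$. Then $\bar\partial v=f$ has a solution with $\int_\Omega|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_\Omega|f|^2e^{-\Psi}$.
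4. (See [21].) Let $E$ be a finite union of closed squares, with equilibrium measure $\nu_E$, and let $\Omega$ be the unbounded component of its complement. The Green function
$$g(z)=\int\log|z-\zeta|\,d\nu_E(\zeta)-\log\operatorname{cap}E$$
is continuous, is positive and harmonic on $\Omega$, and vanishes elsewhere. It decreases when $E$ grows. If $z_0,\dots,z_k$ are Fekete points of $E$, every polynomial $p$ of degree at most $k$ satisfies
$$|p(z)|\le e^{kg(z)}\max_E|p|,\qquad \max_E|p|\le(k+1)\max_i|p(z_i)|.$$

**Lemma 2.** The set $J$ is admissible if and only if $\det Z_J\ne0$. In that case $T_0$ is unitarily equivalent to a matrix $M$ with the following properties.

1. $XMX^{-1}$ is PSD for some $X$, and $\|X\|\|X^{-1}\|$, $\|M\|$, $\|M^{-1}\|$ and $\|T_J\|$ are at most $\kappa^{O(1)}$.
2. $\operatorname{rank}(T_J-M)\le7d$.
3. $|\det M/\det T_J|\le\kappa^{O(d)}|\det Z_J|^{-2}$.

*Proof.* Complete $\widehat Z$ to a unitary matrix $[V,\widehat Z]$. Then $\mathcal A=V\mathcal A_0V^*$ with $\mathcal A_0$ nonsingular. Complementary minors of a unitary matrix have equal moduli, so

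$$\det\widetilde{\mathcal A}=|\det Z_J|^2\det\mathcal A_0. \tag{3}$$

This proves the first assertion. We treat the preconditioned case below. Without a preconditioner, the same argument applies with $Y=\mathfrak P=I$.

Put $Y=\Sigma^{-1/2}(\Sigma+\mathcal S)$, $P=\Sigma^{-1/2}\mathcal P\Sigma^{-1/2}$ and $S=\Sigma^{-1/2}\mathcal S\Sigma^{-1/2}$. As in the analysis of the HSS method [2],

$$Y(I-2T)Y^{-1}=(I+P)^{-1}(I-P)(I-S)(I+S)^{-1} \tag{4}$$

is a contraction. Hence $YTY^{-1}$ is PSD, and its range is orthogonal to its null space.

The matrices $\Sigma$, $\Sigma+\mathcal P$, $\Sigma+\mathcal S$ and their principal submatrices have norms at most $2\kappa$ and inverses of norm at most $\kappa$. This bounds $\|T_J\|$. It also shows that the restriction of $YTY^{-1}$ to its range has singular values between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. This restriction is PSD and is similar to $T_0$ through $Y$, which gives part 1.

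Let $\iota$ be the inclusion of the retained coordinates. Choose an isometry $W$ onto $\operatorname{range}(T)$ that agrees with $\iota$ on $\iota^{-1}(\operatorname{range}T)$, a subspace of codimension at most $d$. Set $M=W^*TW$. Then $\operatorname{rank}(M-\widetilde T)\le2d$.

For any $F_1,F_2$, the matrix $\widetilde{F_1F_2}-\widetilde F_1\widetilde F_2$ has rank at most $d$. Consequently, so does $\widetilde{F^{-1}}-\widetilde F^{-1}$ whenever the inverses exist. The formula $T=(\Sigma+\mathcal S)^{-1}\Sigma(\Sigma+\mathcal P)^{-1}\mathcal A$ contains three products and two inverses. Thus $\operatorname{rank}(\widetilde T-T_J)\le5d$, and part 2 follows.

Finally, $\det M$ is the product of the nonzero eigenvalues of $T$, which is $\det(V^*\mathfrak P^{-1}V)\det\mathcal A_0$. Jacobi's identity for complementary minors and (3) give
$$\frac{\det M}{\det T_J}=\frac{\det(\widehat Z^*\mathfrak P\widehat Z)}{|\det Z_J|^2}\cdot\frac{\det\mathfrak P_J}{\det\mathfrak P}.$$
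By the same identity, $\det\widetilde F/\det F$ is a principal minor of $F^{-1}$ of order $d$. Its modulus is at most $\kappa^d$ for $F=\Sigma+\mathcal P$ and $F=\Sigma+\mathcal S$, and at least $\kappa^{-d}$ for $F=\Sigma$. This proves part 3. ∎

For admissible $J$, a consistent system (1) has exactly one solution with $y_J=0$, and the reduced system computes it.

In the next three lemmas, $K\ge2$ and $M$ is any matrix satisfying

$$\|M^{-1}\|\le1,\qquad\|M\|\le K,\qquad XMX^{-1}\text{ is PSD},\qquad\|X\|\|X^{-1}\|\le K. \tag{5}$$

We write $R(z)=(zI-M)^{-1}$. The reflection in the line $\Re z=-\frac14$ is denoted by $z^\sharp=-\frac12-\bar z$. The first step converts an iteration count into a resolvent bound.

**Lemma 3.** Suppose that $\mathrm{IT}(M,\tau)\le k$ and $\tau\le(10k)^{-2}$. Then there is a finite union $E$ of closed squares with

$$\sigma(M)\subset E\subset\{z:\Re z\ge-\tfrac18,\ \tfrac12\le|z|\le2K\} \tag{6}$$

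whose Green function satisfies

$$\gamma:=g(0)\ge\frac{\log(1/\tau)}{4k},\qquad \|R(z)\|\le\frac K\tau\,e^{kg(z^\sharp)}\quad(z\notin E). \tag{7}$$

*Proof.* Let $\mathcal F$ consist of the polynomials in $\Pi_k$ with no zeros in $|z|<1$. For every $b$, some minimizer of $\|p(M)b\|$ lies in $\mathcal F$. Indeed, take a minimizer of least degree and write $p=(1-z/\theta)p_1$ for any zero $\theta$. Then $v=p_1(M)b\ne0$, and minimality gives $1/\theta=(Mv)^*v/\|Mv\|^2$. Hence $|\theta|\ge1$.

The coefficients of the polynomials in $\mathcal F$ are bounded. We can therefore tile $\Re z\ge-\frac18$ by congruent closed squares of diameter at most $\frac14$, so small that each $p\in\mathcal F$ varies by at most $\tau$ on each square contained in $|z|\le2K$.

Let $\delta(z)$ be the smallest singular value of $zI-M$, and let $E_1$ be the union of the squares that meet $\sigma(M)$. Given $E_i$ with Green function $g_i$, let $E_{i+1}$ be the union of the squares that contain a point $z$ with

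$$\delta(z)e^{kg_i(z^\sharp)}\le\tau/K. \tag{8}$$

Such a point has $\frac34\le|z|\le K+\frac14$, so every $E_i$ satisfies (6). Clearly $E_1\subset E_2$, and monotonicity of the Green function gives $E_i\subset E_{i+1}$ by induction. The sequence therefore stabilizes at a set $E$.

The resolvent bound in (7) holds by construction when $\Re z\ge-\frac18$. For $\Re z<-\frac18$, it follows from $\|R(z)\|\le8K$. It remains to bound $\gamma$.

Let $\mathbb H=\{\Re z>-\frac14\}$. Suppose that $f$ is holomorphic with $|f|\le1$ on $\mathbb H$, and let $\Re z\ge-\frac18$. By the maximum principle, $(f(\zeta)-f(z))/(\zeta-z)$ is bounded by $16$ on $\mathbb H$. Apply Lemma 1(2) to $XMX^{-1}+\frac14I$. For a unit vector $y$ with $\|y^*(zI-M)\|=\delta(z)$, we obtain

$$\|y^*f(M)-f(z)y^*\|\le16K\delta(z). \tag{9}$$

The function $g(z^\sharp)$ is positive and harmonic on $\mathbb H$. Hence there is a holomorphic function $G$ on $\mathbb H$ with $|G(z)|=e^{kg(z^\sharp)}\ge1$. Moreover $g(z)\le g(z^\sharp)$ there, because $|z-\zeta|\le|z^\sharp-\zeta|$ for $\zeta\in E$.

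Take Fekete points $z_0,\dots,z_k$ of $E$. Each $z_i$ shares a square with a point $z_i'$ such that $\delta(z_i')|G(z_i')|\le\tau/K$. Let $y_i$ be a vector as in (9) for $z_i'$, and choose $b$ by Lemma 1(1). Take $p\in\mathcal F$ with $\|p(M)b\|\le\tau$, and put $\mu=\max_E|p|$.

By Lemma 1(4), both $1/G$ and $p/(\mu G)$ are bounded by one on $\mathbb H$. Apply (9) to the two sides of
$$y_i^*(p/G)(M)b=y_i^*(1/G)(M)\,p(M)b$$
and multiply by $|G(z_i')|$. The result is
$$|p(z_i')|\,|y_i^*b|\le\tau+16\tau(\mu+\tau).$$
Since $|p(z_i)|\le|p(z_i')|+\tau$ and $16\tau(k+1)^{3/2}\le\frac12$, it follows that
$$\mu\le2(k+1)^{3/2}\tau+\tfrac12(\mu+\tau).$$
Thus $\mu\le5(k+1)^{3/2}\tau\le\tau^{1/4}$. Now $1=p(0)\le\mu e^{k\gamma}$ gives the bound on $\gamma$. ∎

The resolvent bound in (7) can be very large. The next lemma shows that its logarithm is nevertheless small on average, as seen from the origin.

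**Lemma 4.** Let $E$ satisfy (6), and let $\Omega$, $g$ and $\gamma$ be as above. There is a bounded superharmonic function $H\ge0$ on $\Omega$, harmonic for $|z|<\frac12$, such that
$$g(z^\sharp)\le H(z)\quad(z\in\Omega,\ |z|\le2K),\qquad H(0)\lesssim\gamma\log(2+\gamma^{-1}\log K).$$

*Proof.* Put $a=-\frac14$ and $\varphi(\rho)=g(a-\rho)$. For $\zeta\in E$, the number $\xi=\zeta-a$ has positive real part. Hence $\varphi$ increases continuously to infinity, and
$$|\xi^2-w^2|\le\big|\xi+|w|\big|^2,\qquad|\xi+\rho|\le\rho|\xi+1|\quad(\rho\ge1).$$
Integrate the logarithms of these inequalities against $\nu_E$. The first gives $g(a+w)+g(a-w)\le2\varphi(|w|)$. Since $g\ge0$, we obtain

$$g(z^\sharp)\le2\varphi(|z-a|),\qquad\varphi(\rho)\le\varphi(1)+\log\rho\quad(\rho\ge1). \tag{10}$$

The fixed domain $\{|z|<\frac12\}\cup\{\Re z<-\frac18\}$ lies in $\Omega$. By Harnack's inequality, $g(a)$ and $\varphi(1)$ are within absolute constant factors of $\gamma$.

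For $\rho\ge1$, put $\Omega_\rho=\Omega\cap\{|z-a|<\rho\}$. On $\Omega_\rho$, let $h_\rho$ be the harmonic measure of the part of the boundary that lies on the circle $|z-a|=\rho$. Extend $h_\rho$ by $1$ to the rest of $\Omega$. It is superharmonic on $\Omega$ and harmonic for $|z|<\frac12$. We claim that

$$h_\rho(0)\lesssim\gamma/\varphi(\rho). \tag{11}$$

Let $\omega$ be the harmonic measure of $\Omega_\rho$ at $a$, and write $(z-a)/\rho=x+iy$. The harmonic polynomial $\psi=x-\frac12x^2+\frac12y^2$ vanishes at $a$ and is nonnegative on the part of $E$ inside the circle. Its integral over the circle with respect to $\omega$ is therefore nonpositive.

On the circle, $\psi=\frac12+x-x^2$. This is at least $-\frac32$ on the arc $\Gamma=\{x<-\frac14\}$ and at least $\frac3{16}$ elsewhere. Hence $h_\rho(a)\le9\,\omega(\Gamma)$.

Harnack's inequality in the half-plane $\Re z<a$ gives $\varphi(\rho)\lesssim g$ on $\Gamma$. Thus
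$$\varphi(\rho)\,\omega(\Gamma)\lesssim\int g\,d\omega=g(a)\lesssim\gamma.$$
Together with $h_\rho(0)\le3h_\rho(a)$, this proves (11).

Define $\rho_j$ by $\varphi(\rho_j)=2^j\varphi(1)$, and let $L$ be the first index with $\rho_L\ge3K$. Set
$$H=2\varphi(1)\Big(1+\sum_{j=0}^{L-1}2^jh_{\rho_j}\Big).$$
We have $H\ge2\varphi(1)$ everywhere, and $H\ge2\varphi(\rho_{j+1})$ where $|z-a|\ge\rho_j$, for $j<L$. By (10), $H$ is the required majorant. By (11), $H(0)\lesssim\gamma L$. Finally, $2^{L-1}\varphi(1)\le\varphi(1)+\log3K$, which gives the stated bound. ∎

We now construct a residual polynomial for a low-rank modification of $M$. The idea of cancelling the poles of the perturbed resolvent by a scalar function is taken from Nevanlinna's work [14, 19]. The singular weight below is the standard Hörmander–Bombieri device.

**Lemma 5.** Let $E$ satisfy (6). Let $U\ge0$ be bounded and superharmonic on $\Omega$ and harmonic for $|z|<\frac12$, and suppose that $\|R\|\le e^U$ on $\Omega$. Let $M_1$ be nonsingular, with $\|M_1\|\le K$ and $\operatorname{rank}(M_1-M)\le r$. Then for every integer $s\ge1$ there is $q\in\Pi_{s+1}$ with

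$$\|q(M_1)\|\lesssim\gamma^{-1/2}K^4(3K)^r\left|\frac{\det M}{\det M_1}\right|\exp\Big((r+1)U(0)-\tfrac34s\gamma\Big). \tag{12}$$

*Proof.* Put $\Delta=M_1-M$, and define on $\Omega$ the holomorphic functions
$$D(z)=\det(I-R(z)\Delta),\qquad F(z)=\operatorname{adj}(I-R(z)\Delta)\,R(z).$$
Then $D(0)=\det M_1/\det M$, and $F(z)=D(z)(zI-M_1)^{-1}$ off $\sigma(M_1)$. At most $r$ singular values of $I-R\Delta$ exceed one. The norm of an adjugate is the product of all singular values except the smallest, so

$$\|F\|\le(1+2K\|R\|)^r\|R\|\le(3K)^re^{(r+1)U}. \tag{13}$$

The function $u=sg-(r+1)U$ is subharmonic on $\Omega$. On $|z|<\frac12$, write $u-u(0)=\Re f$ with $f$ holomorphic and $f(0)=0$. Let $\chi_0$ be a fixed smooth cutoff, supported in this disk and equal to one near the origin.

Solve $\bar\partial v=e^f\bar\partial\chi_0$ by Lemma 1(3) with $\Psi=2u+2\log|z|$. Near the origin, $v$ is holomorphic and $|v/z|^2$ is integrable, so $v(0)=0$. Hence $h=\chi_0e^f-v$ is holomorphic on $\Omega$ and

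$$h(0)=1,\qquad\int_\Omega|h|^2e^{-2u}(1+|z|^2)^{-3}\lesssim e^{-2u(0)}. \tag{14}$$

At infinity $u=s\log|z|+O(1)$. Inserting the Laurent series of $h$ into (14) shows that $h(z)=O(|z|^{s+1})$.

Let $\chi=\vartheta(g/\gamma)$, where $\vartheta$ is a fixed smooth function equal to zero on $(-\infty,\frac18]$ and to one on $[\frac14,\infty)$. Extended by zero, $\chi hF$ is smooth on $\mathbb C$. The Cauchy–Pompeiu formula on a large disk gives
$$-D(0)M_1^{-1}=\frac1{2\pi i}\oint\frac{h(z)D(z)}z(zI-M_1)^{-1}dz-\frac1\pi\int\frac{hF\,\bar\partial\chi}z.$$
The contour term equals $q_0(M_1)$, where $q_0$ is the polynomial part of $hD/z$ at infinity. Its degree is at most $s$. Thus $q(z)=1+zq_0(z)/D(0)$ belongs to $\Pi_{s+1}$, and

$$q(M_1)=\frac{M_1}{\pi D(0)}\int\frac{hF\,\bar\partial\chi}z. \tag{15}$$

Harnack's inequality gives $g\ge\gamma/3$ for $|z|\le\frac14$. The integral formula for $g$ gives $g\ge\gamma$ for $|z|\ge4K$. On the support of $\bar\partial\chi$ we therefore have $\frac14\le|z|\le4K$, and also $e^{(r+1)U}\le e^{s\gamma/4}e^{-u}$.

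The flux of $\nabla g$ through each regular level set in $\Omega$ is $2\pi$. The coarea formula then gives $\int|\bar\partial\chi|^2\lesssim1/\gamma$. By the Cauchy–Schwarz inequality and (14),
$$\int|h|\,e^{(r+1)U}|\bar\partial\chi|\lesssim\gamma^{-1/2}K^3e^{s\gamma/4-u(0)}.$$
Combining this with (13) and (15) proves (12). ∎

**Theorem 1.** Let $A$ be PD and $C$ be PSD. Use any EPSS preconditioner or none, and let $\kappa$ satisfy (2). Suppose that $\mathrm{IT}(T_0,\tau)\le k$ with $\tau\le(10k)^{-2}$. Then, for every admissible $J$ and every $0<\varepsilon<1$,

$$\mathrm{IT}(T_J,\varepsilon)\lesssim k\left(d\log2k+\frac{d\log\kappa+\log\big(1/|\det Z_J|^2\big)+\log(1/\varepsilon)}{\log(1/\tau)}\right). \tag{16}$$

*Proof.* Take $M$ from Lemma 2 and put $M_1=T_J$. After both are multiplied by the same positive number, (5) and $\|M_1\|\le K$ hold with $K=\kappa^{O(1)}$. This changes neither the iteration counts nor the ratio of determinants.

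Take $E$ from Lemma 3 and $H$ from Lemma 4, and put $U=kH+\log(K/\tau)$. Since $\|R(z)\|\le1$ for $|z|\ge2K$, we have $\|R\|\le e^U$ throughout $\Omega$. With $\ell=\log K/\log(1/\tau)$, the two lemmas give
$$\frac1\gamma\le\frac{4k}{\log(1/\tau)}\le\frac1\tau,\qquad \frac{U(0)}\gamma\lesssim k\big(\log(2+4k\ell)+\ell+1\big)\lesssim k(\log2k+\ell).$$
Apply Lemma 5 with $r=7d$, and use Lemma 2(3). We obtain $\|q(M_1)\|\le\varepsilon$ once $s$ exceeds a sufficiently large absolute multiple of the right side of (16). ∎

Theorem 1 does not require the stationary EPSS iteration to be semi-convergent. The restriction on $\tau$ is mild: for $\tau=10^{-9}$, it allows every $k\le3000$.

**Corollary 1.** Let $J$ consist of the $d$ columns selected by QR factorization with column pivoting [7] of $Z^*$. Then $J$ is admissible, and the following statements hold.

1. Under the assumptions of Theorem 1,
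$$\mathrm{IT}(T_J,\tau)\lesssim dk\Big(\log2k+\frac{\log(\kappa m/d)}{\log(1/\tau)}\Big).$$
2. There is a constant $c_\kappa$, depending only on $\kappa$, such that every problem satisfying (2) has, for $0<\varepsilon<1$,
$$\mathrm{IT}(T_0,\varepsilon)\le c_\kappa\log\frac2\varepsilon,\qquad\mathrm{IT}(T_J,\varepsilon)\le c_\kappa\Big(d\log\frac{em}d+\log\frac1\varepsilon\Big).$$

*Proof.* After $j$ pivoting steps, project the remaining $m-j$ columns of $Z^*$ orthogonally to the selected ones. Their squared norms sum to $d-j$, because $Z^*Z=I$. Hence
$$|\det Z_J|^2\ge\prod_{j=0}^{d-1}\frac{d-j}{m-j}=\binom md^{-1}\ge\Big(\frac d{em}\Big)^d,$$
and part 1 follows.

For part 2 we use the familiar extragradient estimate. Let $N$ be PSD with singular values in $[1,K]$. Put $t=1/(2K)$ and $y=x-tNx$. Since $\Re(y^*Ny)\ge0$,
$$\|(I-tN+t^2N^2)x\|^2\le\|x\|^2-t^2\|Nx\|^2+t^2\|N(y-x)\|^2\le\Big(1-\frac3{16K^2}\Big)\|x\|^2.$$
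Taking powers and using Lemma 2(1) gives the bound for $T_0$. This bound allows us to choose $k$ and $\tau\le(10k)^{-2}$, depending only on $\kappa$, with $\mathrm{IT}(T_0,\tau)\le k$. Now apply Theorem 1. ∎

## 3. Examples

In this section we construct problems for which no selection of constraints is good. They have $C=0$, a diagonal matrix $A$, and a matrix $B$ built from scaled incidence matrices. They describe electric networks with several components, in which one node must be grounded in each floating component.

Fix one of the following options. In the last three, $\Sigma=\operatorname{diag}(\alpha I,\beta I)$ with fixed $\alpha,\beta>0$, and $\mathcal S=\mathcal A-\mathcal P$.

1. No preconditioner.
2. The HSS preconditioner, $\mathcal P=\operatorname{diag}(\frac12(A+A^*),0)$.
3. The PSS preconditioner, $\mathcal P=\operatorname{diag}(A,0)$.
4. The SEPSS preconditioner of [17], which for $C=0$ is the shift-splitting preconditioner, $\mathcal P=\mathcal A$.

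Constants in this section may depend on this choice, but not on $m$, $d$ or $J$. In case 1 put $\Phi(w)=w$ and $\beta=1$. In the other cases put $\Phi(w)=w/(1+w)$.

We first show that a single component can produce a prescribed small eigenvalue, whichever node is grounded. For the moment we allow $A=\pm iI$, for which all the preconditioners remain defined.

**Lemma 6.** Let $w\ne0$ be sufficiently small and either positive or purely imaginary, and put $a=|w|/w$. There is a real $v\times2v$ matrix $B_w$, with $v=O(1/|w|)$, that has the following properties.

1. It has at most four nonzero entries in each row and column. Its left null space is spanned by the vector of ones. Its nonzero singular values lie in $[c,3]$ for a constant $c>0$.
2. The singular values of $B_w$ with one row removed do not depend on that row.
3. For $A=aI$, $B=B_w$, $C=0$ and every single row $J$, the number $\Phi(w)$ is an eigenvalue of $T_J$.

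*Proof.* Let $T(a,\sigma)$ be the preconditioned version of $\begin{bmatrix}a&\sigma\\-\sigma&0\end{bmatrix}$. At $\sigma=0$ its preconditioner is $\operatorname{diag}(\pi_1,\beta)$ for some $\pi_1\ne0$. As $\sigma\to0$, one eigenvalue tends to $a/\pi_1$, and the determinant is asymptotic to $\sigma^2/(\pi_1\beta)$. The other eigenvalue is therefore $\Phi(w_a(\sigma))$, where $w_a$ is continuous and
$$a\,w_a(\sigma)=\frac{\sigma^2}\beta\,(1+o(1)).$$

The left side is real for small $\sigma$. For $a=1$, this holds because the matrix is real and its eigenvalues are close to distinct real numbers. For $a=\pm i$, the matrices $\mathcal A$, $\mathcal P$ and $\mathcal S$ are skew-Hermitian. In case 1 the eigenvalues are then imaginary. In the other cases (4) is unitary, so $|1-2\Phi(w_a)|=1$, which again makes $w_a$ imaginary. By the intermediate value theorem, $w_a(\sqrt t)=w$ for some $t$ comparable to $|w|$.

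Consider the Cayley graphs of $SL_2(\mathbb Z/p\mathbb Z)$, for odd primes $p$, with the four generators $\left[\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right]$. They are connected, vertex-transitive and 4-regular. Their nonzero Laplacian eigenvalues lie in $[\epsilon_0,8]$ for an absolute $\epsilon_0>0$ [15, Section 4.4]. By Bertrand's postulate, consecutive orders $p(p^2-1)$ have bounded ratios. Take the graph of largest order $v\le\epsilon_0/t$.

By transitivity, the spectrum of its Laplacian with one row and the corresponding column removed does not depend on the vertex. Let $t_v$ be the smallest eigenvalue. A vector $x$ that vanishes at one vertex has squared distance at least $\|x\|^2/v$ from the constants, so $t_v\ge\epsilon_0/v$. The indicator of the other vertices shows that $t_v\le4/(v-1)$. Thus $t\le t_v=O(t)$.

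Let $B_w$ be the oriented incidence matrix multiplied by $\sqrt{t/t_v}$. Parts 1 and 2 follow, and $\sqrt t$ is a singular value after any row is removed. The singular value decomposition then splits $T_J$ orthogonally into scalars and blocks $T(a,\sigma)$, one of which has $\sigma=\sqrt t$. This proves part 3. ∎

Next we choose the small eigenvalues so that GMRES cannot treat them as a cluster. For distinct nodes with Lagrange basis polynomials $l_j$, write $\Lambda=\sum_j|l_j(0)|$. This number is unchanged when all nodes are multiplied by the same nonzero constant.

**Lemma 7.** Let $m\ge3$ and $0\le L\le m$. Then $\Lambda<2$ for each of the node sets
$$\mathcal X_1=\Big\{\frac1{8\log m},\pm1,\pm2,\dots,\pm L\Big\},\qquad\mathcal X_2=\Big\{\frac18,1^2,2^2,\dots,L^2\Big\}.$$

*Proof.* Let $\eta\le\frac18$ denote the first node, and put $b_j=L!^2/((L-j)!(L+j)!)\le1$. For $\mathcal X_1$, direct calculation gives
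$$|l_0(0)|=\prod_{j=1}^L\frac{j^2}{j^2-\eta^2}\le\frac{\pi\eta}{\sin\pi\eta}<1.1,\qquad|l_{\pm j}(0)|=\frac{\eta\,b_j}{|j\mp\eta|}\le\frac{8\eta}{7j}.$$
Since $\sum_{j\le L}1/j\le2\log m$, we get $\Lambda<1.1+\frac47$. For $\mathcal X_2$,
$$|l_0(0)|\le\frac{\pi\sqrt\eta}{\sin\pi\sqrt\eta}<1.3,\qquad|l_j(0)|=\frac{2\eta\,b_j}{j^2-\eta}\le\frac2{7j^2},$$
so $\Lambda<1.3+\pi^2/21$. ∎

**Theorem 2.** For each of the four options above, there are constants $\kappa_0$ and $c>0$ with the following property. Let $m$ be sufficiently large and let $1\le d\le m/2$. There are two problems (1), each with $m$ constraints, nullity $d$, $m\le n\le3m$ and $C=0$. In both, $A$ is diagonal and PD, $B$ has at most four nonzero entries in each row and column, and (2) holds with $\kappa=\kappa_0$. Moreover:

1. In the first problem $A$ is complex, and **every** admissible $J$ satisfies
$$\mathrm{IT}(T_J,\tfrac18)\ge c\,d_*\log\Big(2+\frac m{d_*\log m}\Big),\qquad d_*=\min\Big\{d,\frac m{\log m}\Big\}.$$
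2. In the second problem all entries are real and $I\preceq A\preceq2I$, and **every** admissible $J$ satisfies
$$\mathrm{IT}(T_J,\tfrac18)\ge c\,d_*\log\Big(2+\frac m{d_*^2}\Big),\qquad d_*=\min\{d,\sqrt m\}.$$

*Proof.* Put $x=m/(d_*\log m)$ in part 1 and $x=m/d_*^2$ in part 2, so that $1\le x\le m$. Let $L=\lfloor c_2d_*\rfloor$, and take as nodes $w_j$ the elements of
$$\frac{ic_1\log m}m\,\mathcal X_1\qquad\text{or}\qquad\frac{c_1}m\,\mathcal X_2,$$
respectively. The constants $c_1$ and $c_2\le\frac13$ are chosen below. The number $N$ of nodes satisfies $c_2d_*\le N\le d$.

In both cases $\sum_j1/|w_j|\le12m/c_1$. Fix $c_1$ so large that the row bound in Lemma 6, summed over the nodes, is at most $m/2$. The first node has modulus $c_1/(8m)$, and the others have modulus at most $c_1c_2/x$. For small $c_2$ and large $m$, Lemma 6 therefore applies to all nodes, and

$$|w_j|<\frac1{16\sqrt x},\qquad\Lambda<2. \tag{17}$$

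Form the direct sum of the following blocks.

- For each node $w_j$, take the block from Lemma 6.
- Add $d-N$ zero rows to $B$.
- Add scalar blocks $A=B=1$ until there are exactly $m$ constraints.
- Add $m$ unconstrained unknowns with diagonal entries $a_i\in[1,2]$.

The last blocks give eigenvalues $\xi_i=a_i$ without a preconditioner, and $\xi_i=a_i/(\alpha+a_i)$ otherwise. Choose the $a_i$ so that the $\xi_i$ are the $m$ Chebyshev nodes of their interval of possible values.

In part 1, replace the entries $\pm i$ of $A$ by $\nu\pm i$ with $0<\nu<1$, which makes $A$ PD. The small eigenvalues move continuously with $\nu$. By Lemma 6(2), they still do not depend on the rows removed. We keep the notation $\Phi(w_j)$ for them, and take $\nu$ so small that the nodes remain distinct and (17) remains true.

The nullity is $d$, and $m\le n\le3m$. Apart from its null space, $\mathcal A$ is unitarily similar to a direct sum of scalars $a$ and blocks $\left[\begin{smallmatrix}a&\sigma\\-\sigma&0\end{smallmatrix}\right]$. Here $1\le|a|\le2$, and $\sigma$ lies between a positive constant and $3$. Hence (2) holds with a constant $\kappa_0$.

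An admissible $J$ consists of all the zero rows and one row from each graph. For every such $J$, the matrix $T_J$ has unit left eigenvectors $y_j$ for $\Phi(w_j)$ and $e_i$ for $\xi_i$. They are orthonormal, since they belong to different blocks. Take the unit initial residual
$$r_0=\sum_j\Big(\frac{|l_j(0)|}{2\Lambda}\Big)^{1/2}y_j+\frac1{\sqrt{2m}}\sum_{i=1}^me_i.$$
Suppose that $q\in\Pi_k$ and $\|q(T_J)r_0\|\le\frac18$. We may assume $k<m$, because $d_*\log(2+x)\le3m$. Bessel's inequality gives

$$\sum_j\frac{|l_j(0)|}{2\Lambda}|q(\Phi(w_j))|^2+\frac1{2m}\sum_i|q(\xi_i)|^2\le\frac1{64}. \tag{18}$$

By discrete orthogonality at the $\xi_i$, every Chebyshev coefficient of $q$ has modulus at most $\frac14$. The interval is fixed, so $|q(z)|\le e^{c_3k}$ for $|z|\le1$, with a constant $c_3$. Thus $f=q\circ\Phi$ is holomorphic and bounded by $e^{c_3k}$ on $|w|\le\frac12$.

Hermite's interpolation formula reads
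$$1=f(0)=\sum_jl_j(0)f(w_j)+\frac1{2\pi i}\oint_{|w|=1/2}\frac{f(w)}w\prod_j\frac{-w_j}{w-w_j}\,dw.$$
By (18) and the Cauchy–Schwarz inequality, the sum has modulus at most $\sqrt2\Lambda/8<\frac12$. By (17), the integral term has modulus at most $e^{c_3k}(4\sqrt x)^{-N}$. Therefore
$$e^{c_3k}\ge\tfrac12(4\sqrt x)^N\ge(4x)^{N/2}\ge(2+x)^{c_2d_*/2},$$
which proves both parts. ∎

The proof uses only that the residual is a polynomial in $T_J$ applied to $r_0$. The lower bounds therefore also hold for restarted GMRES and for the corresponding stationary EPSS iterations.

**Corollary 2.** Fix one of the four options, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\frac18$. Let
$$W(m,d)=\sup\ \min_{J\ \text{admissible}}\mathrm{IT}(T_J,\varepsilon),$$
where the supremum is over all problems (1) with $C=0$, $m$ constraints and nullity $d$ that satisfy (2). For these problems $\mathrm{IT}(T_0,\varepsilon)$ is bounded independently of $m$ and $d$. For large $m$, the following statements hold with constants independent of $m$ and $d$.

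1. If $1\le d\le m/\log^2m$, then $W(m,d)=\Theta\big(d\log(em/d)\big)$.
2. If $m/\log m\le d\le m/2$, then $c\,m/\log m\le W(m,d)=O(m)$.
3. If the supremum is restricted to real problems with $I\preceq A\preceq2I$, it is $\Theta(d\log m)$ for $d\le m^{1/2-\theta}$, for each fixed $\theta>0$. It is at least $c\sqrt m$ for $\sqrt m\le d\le m/2$.

*Proof.* Combine Corollary 1(2) with Theorem 2. For part 1, note that $m/(d\log m)\ge\sqrt{m/d}$ in the stated range. ∎

## 4. Conclusion

We have compared GMRES for a singular generalized saddle point problem with GMRES after its redundant constraints are dropped. Dropping them multiplies the product of the nonzero eigenvalues of $\mathcal A$ by $|\det Z_J|^2$, and Theorem 1 bounds the new iteration count in terms of this factor. For well-conditioned problems with $d\le m/\log^2m$, the worst-case cost of the best selection has order $d\log(em/d)$, and pivoted QR attains it. With many redundant constraints, a problem solved in a bounded number of steps can require a nearly linear number of steps after every possible reduction.

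Some cases remain open. For $m/\log^2m<d\le m/2$, the upper and lower bounds differ by a factor of at most $O(\log m)$. We do not claim that the terms $\log2k$ and $\log\kappa$ in Corollary 1 are necessary for the best selection. The nearly linear examples use a matrix $A$ whose Hermitian part is small on the graph blocks. For Hermitian $A$ and $d>\sqrt m$, our lower bound is only of order $\sqrt m$. The conjecture in [12] that a real $Z$ always has a submatrix with $\|Z_J^{-1}\|\le\sqrt m$ suggests that this is the true order, but we have not proved it. The difference between our two examples parallels the dependence of Krylov complexity on the angle occupied by the spectrum [10].
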